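# Why Do Fair Decisions Widen or Narrow the Long-term Qualification Gap? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tu, Liu, Liu, Kjellström, Zhang and Zhang (2020) showed that one static fairness constraint can have opposite long-term effects. For two groups with the same feature distributions, demographic parity and equality of opportunity widen the equilibrium qualification gap if acceptance makes future qualification less likely, and narrow it if acceptance makes future qualification more likely. In both cases the groups keep their order. We give a short, self-contained proof of this theorem that uses only monotonicity and the intermediate value theorem. It needs neither slope conditions nor uniqueness of the fair equilibrium, and it shows that the order of the groups is preserved for arbitrary transition probabilities. The same lemmas prove the companion theorem on group-dependent feature distributions.

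## 1 Introduction

An institute that repeatedly accepts or rejects people changes the population it will face later. A fairness constraint should therefore be judged partly by the equilibrium it produces. Zhang et al. [1] study this question in a model with a hidden binary qualification and a myopic institute. Their main result [1, Theorem 4] says that the way people respond to acceptance determines whether demographic parity (DP) and equality of opportunity (EqOpt) exacerbate or mitigate inequality.

The proof in [1] works in the plane of qualification rates. It derives a first-order equation for the fair thresholds and studies how the solution depends on both rates. It then represents the equilibrium as the intersection of two implicit curves and bounds their slopes. Finally, it locates the intersection separately for each type of response.

We compare thresholds instead, one group at a time. At a fair equilibrium, the institute would prefer a lower threshold for the more qualified group and a higher one for the other group. By the intermediate value theorem, the unconstrained equilibrium thresholds lie in those directions. Our contributions are as follows.

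1. *We replace the planar analysis by three one-variable lemmas (Section 4).* None involves a derivative or tracks how the fair policy varies with the population.
2. *We prove Theorem 4 of [1] in full, under weaker hypotheses (Section 5).* One argument covers both constraints, and the type of response enters only in its last step.
3. *We derive Theorem 5 of [1] from the same lemmas (Section 5)*, making explicit the non-degeneracy that its strict inequalities require.

All proofs are in Appendix C. They assume no result of [1].

## 2 Related Work

The one-step problem is well understood. Optimality of thresholds goes back to Neyman and Pearson [2], and fair versions appear in [3, 4, 1]. Liu et al. [4] parametrize fair policies by their common rate and show that utility is concave in it. Our Lemma 1 belongs to this line of work and is not new. We include its proof for completeness.

Long-term effects have been studied under several other dynamics. Mouzannar et al. [5] treat observable qualifications, Raab and Liu [6] treat agents who imitate successful strategies, and Montaseri and Gohari [7] replace the constraint by a penalty. These works take the response to be the same in both groups, whereas Theorem 4 of [1] concerns groups that respond differently. We know of no proof of that theorem other than the original.

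Besides [1], two works are closest to our method. Williams and Kolter [8] use the stationary state of a fixed threshold in a Beta-population model. Our function $H^s$ plays that role, and it equals $1/(1+h^s)$ for the function $h^s$ of [1]. Locating a fixed point from the direction in which a map moves one point is a standard device of comparative statics; see Milgrom and Roberts [9]. What we add is the application of this device at the fair equilibrium, together with Lemma 3, which makes slope conditions unnecessary.

## 3 Problem Formulation

We use the model of [1].

**Population and transitions.** Groups $\mathcal G_a,\mathcal G_b$ have population shares $p_a,p_b>0$. A member of $\mathcal G_s$ has a hidden state $y\in\{0,1\}$ and an observed feature $x\in\mathbb R$ with density $G^s_y$. We write $F^s_y$ for the distribution function and $\bar F^s_y=1-F^s_y$. The *qualification rate* $\alpha^s$ is the fraction of $\mathcal G_s$ with $y=1$.

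A policy accepts feature $x$ with probability $\pi^s(x)$. Policies that agree almost everywhere are identified. After rejection ($d=0$) or acceptance ($d=1$), a person in state $y$ is qualified at the next step with probability $T^s_{yd}\in(0,1)$. Thus

$$\alpha^s_{t+1}=(1-\alpha^s_t)\,g^s_0+\alpha^s_t\,g^s_1,\qquad g^s_y=\int\big[(1-\pi^s_t)T^s_{y0}+\pi^s_tT^s_{y1}\big]G^s_y. \tag{1}$$

**Myopic policies.** Given the current rates and constants $u_+,u_->0$, the institute maximizes

$$\sum_s p_s\int\pi^s v^s_{\alpha^s},\qquad v^s_\alpha=u_+\alpha\,G^s_1-u_-(1-\alpha)\,G^s_0 .$$

It does so either without constraint (UN) or subject to a constraint $\mathcal C\in\{\mathtt{DP},\mathtt{EqOpt}\}$:

$$\int\pi^aP^a_{\alpha^a}=\int\pi^bP^b_{\alpha^b},\qquad P^s_\alpha=\lambda G^s_1+(1-\lambda)G^s_0 .$$

Here $\lambda=\alpha$ for DP and $\lambda=1$ for EqOpt. We fix $\mathcal C$ and call $\int\pi^sP^s_{\alpha^s}$ the *$\mathcal C$-rate* of $\pi^s$. It is the acceptance rate for DP and the true positive rate for EqOpt.

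**Equilibria.** An *equilibrium* is a pair $(\hat\alpha^a,\hat\alpha^b)$ left unchanged by (1) under a policy that is optimal at that pair. Every equilibrium lies in $(0,1)^2$, because $T^s_{yd}\in(0,1)$. A subscript $\mathtt{UN}$ or $\mathcal C$ indicates which problem the institute solves.

## 4 Thresholds and Equilibria

### 4.1 Fairness moves the thresholds in opposite directions

**Assumption 1.** *The densities $G^s_y$ are continuous and positive, and $G^s_1/G^s_0$ is strictly increasing.*

This is Assumption 1 of [1]. Positivity is implicit there, since the ratio is defined and strictly increasing on all of $\mathbb R$.

A *threshold policy* is $\mathbf 1(x\ge\theta)$ with $\theta\in[-\infty,\infty]$. The unconstrained optimum accepts where $v^s_\alpha\ge0$, so it has threshold

$$\tau^s(\alpha)=\inf\Big\{x:\ \frac{G^s_1(x)}{G^s_0(x)}\ge\frac{u_-(1-\alpha)}{u_+\alpha}\Big\}.$$

By Assumption 1, $\tau^s:(0,1)\to[-\infty,\infty]$ is continuous and non-increasing.

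The $\mathcal C$-rate of threshold $\theta$ is

$$r^s(\alpha,\theta)=\lambda\bar F^s_1(\theta)+(1-\lambda)\bar F^s_0(\theta).$$

In $\theta$, it decreases continuously and strictly from $1$ to $0$. In $\alpha$, it is non-decreasing: $G^s_1-G^s_0$ has integral zero and changes sign once, from negative to positive, so $\bar F^s_1\ge\bar F^s_0$. Hence the institute's preferred $\mathcal C$-rate

$$\rho^s(\alpha)=r^s(\alpha,\tau^s(\alpha))$$

is non-decreasing in $\alpha$.

**Lemma 1 (Optimal fair thresholds).** *At any $(\alpha^a,\alpha^b)\in(0,1)^2$, every optimal fair policy is a pair of threshold policies. If $\rho^a(\alpha^a)\ge\rho^b(\alpha^b)$, its thresholds satisfy $\theta^a\ge\tau^a(\alpha^a)$ and $\theta^b\le\tau^b(\alpha^b)$.*

In other words, the common $\mathcal C$-rate is a compromise between the two preferred ones.

### 4.2 Equilibrium analysis

Under a fixed threshold $\theta$, the probabilities of leaving states $0$ and $1$ are

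$$e^s_0=T^s_{00}F^s_0(\theta)+T^s_{01}\bar F^s_0(\theta),\qquad e^s_1=(1-T^s_{10})F^s_1(\theta)+(1-T^s_{11})\bar F^s_1(\theta). \tag{2}$$

A qualification rate $\alpha$ is stationary exactly when $(1-\alpha)e^s_0=\alpha e^s_1$. So the stationary qualification rate and the stationary $\mathcal C$-rate are the continuous functions

$$H^s(\theta)=\frac{e^s_0}{e^s_0+e^s_1},\qquad \sigma^s(\theta)=r^s(H^s(\theta),\theta).$$

Write $\hat\theta^s$ for the thresholds used at an equilibrium. Every equilibrium has $\hat\alpha^s=H^s(\hat\theta^s)$, and the definitions give

$$\sigma^s(\hat\theta^s_{\mathtt{UN}})=\rho^s(\hat\alpha^s_{\mathtt{UN}}),\qquad \sigma^a(\hat\theta^a_{\mathcal C})=\sigma^b(\hat\theta^b_{\mathcal C}). \tag{3}$$

**Assumption 2.** *The unconstrained equilibrium is unique.*

This is what gives the symbol $\hat\alpha^s_{\mathtt{UN}}$ a meaning. It follows from the standing hypotheses of [1, Section 5], as we check in Appendix B. Assumptions 1 and 2 are in force from now on.

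**Lemma 2 (Locating the unconstrained equilibrium).** *If $\tau^s(H^s(\theta))\le\theta$, then $\hat\theta^s_{\mathtt{UN}}\le\theta$. If $\tau^s(H^s(\theta))\ge\theta$, then $\hat\theta^s_{\mathtt{UN}}\ge\theta$.*

**Lemma 3 (Monotonicity of the stationary rate).** *For all transition probabilities, $\sigma^s$ is strictly decreasing.*

A higher threshold may make a group more qualified in the long run. Lemma 3 says that this gain never makes up for the acceptances lost.

## 5 The Long-term Impact of Fairness Constraints

The two types of response considered in [1] are the following.

**Condition 1.**
*(A) "Lack of motivation": $T^s_{y1}\le T^s_{y0}$ for all $s,y$.*
*(B) "Leg-up": $T^s_{y1}\ge T^s_{y0}$ for all $s,y$.*

By (2), $H^s$ is non-decreasing under (A) and non-increasing under (B).

**Common feature distributions.** Here the groups may differ in their transitions.

**Theorem 1 ([1, Theorem 4]).** *Suppose $G^a_y=G^b_y$ for $y=0,1$. Let $(\hat\alpha^a_{\mathcal C},\hat\alpha^b_{\mathcal C})$ be any equilibrium under $\mathcal C\in\{\mathtt{DP},\mathtt{EqOpt}\}$.*

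1. *For all transition probabilities, $(\hat\alpha^a_{\mathtt{UN}}-\hat\alpha^b_{\mathtt{UN}})(\hat\alpha^a_{\mathcal C}-\hat\alpha^b_{\mathcal C})\ge0$.*
2. *Under Condition 1(A), $|\hat\alpha^a_{\mathcal C}-\hat\alpha^b_{\mathcal C}|\ge|\hat\alpha^a_{\mathtt{UN}}-\hat\alpha^b_{\mathtt{UN}}|$.*
3. *Under Condition 1(B), $|\hat\alpha^a_{\mathcal C}-\hat\alpha^b_{\mathcal C}|\le|\hat\alpha^a_{\mathtt{UN}}-\hat\alpha^b_{\mathtt{UN}}|$.*

The statement in [1] also assumes slope bounds and a unique fair equilibrium, and it gives part 1 only under Condition 1. Part 1 now includes the mixed cases, called (C) and (D) in [1], in which qualified and unqualified people respond to acceptance in opposite ways.

**Common transitions.** Here the groups differ in the features of their unqualified members.

**Condition 2.** *$G^a_1=G^b_1$, and $G^a_0/G^b_0$ is strictly increasing.*

Let $\hat x$ be the unique point where $G^a_0=G^b_0$.

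**Theorem 2 ([1, Theorem 5]).** *Suppose $T^a_{yd}=T^b_{yd}=T_{yd}$, Conditions 1(B) and 2 hold, and*

$$\frac{u_+}{u_-}\ge\frac{G^b_0(\hat x)}{G^b_1(\hat x)}\cdot\frac{1-T_{10}}{T_{00}}. \tag{4}$$

*Suppose also that $T_{y1}>T_{y0}$ for some $y$ and that $\hat\theta^b_{\mathtt{UN}}$ is finite. Then $\hat\alpha^a_{\mathtt{UN}}>\hat\alpha^b_{\mathtt{UN}}$, and every EqOpt equilibrium satisfies*

$$0\le\hat\alpha^a_{\mathcal C}-\hat\alpha^b_{\mathcal C}<\hat\alpha^a_{\mathtt{UN}}-\hat\alpha^b_{\mathtt{UN}}. \tag{5}$$

*Every DP equilibrium satisfies either (5) or $\hat\alpha^a_{\mathcal C}<\hat\alpha^b_{\mathcal C}$.*

The two non-degeneracy hypotheses are tacit in [1], and the strict inequalities need them. If decisions have no effect, or if everyone is accepted, the two groups have the same stationary qualification rate.

## 6 Conclusion

The comparison of fair and unconstrained equilibria reduces to one observation: the directions in which fairness moves the thresholds in a single step are also the directions in which it moves them at equilibrium. Whether the gap widens or narrows is then read off from the monotonicity of $H^s$. Like the original theorems, these results compare equilibria and do not assert that the dynamics converge.

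## Broader Impact

The proof shows that the predicted direction of change depends only on the signs of $T^s_{y1}-T^s_{y0}$, given common feature distributions and Assumptions 1 and 2. Signs may be easier to estimate than slope bounds. The model is still stylized, and its assumptions would need checking in any application.

## A Notations

| Symbol | Meaning for group $\mathcal G_s$ |
|---|---|
| $r^s(\alpha,\theta)$ | $\mathcal C$-rate of threshold $\theta$ at qualification rate $\alpha$ |
| $\tau^s(\alpha)$, $\rho^s(\alpha)$ | unconstrained optimal threshold at $\alpha$, and its $\mathcal C$-rate |
| $H^s(\theta)$, $\sigma^s(\theta)$ | stationary qualification rate and stationary $\mathcal C$-rate under threshold $\theta$ |
| $\hat\alpha^s$, $\hat\theta^s$ | qualification rate and threshold at an equilibrium |

## B Discussions

These remarks relate our setting to that of [1]. The proofs in Appendix C do not use them.

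**The hypotheses of [1] imply Assumption 2.** An unconstrained equilibrium solves $\alpha=H^s(\tau^s(\alpha))$ in each group. A solution exists because the right side is continuous with values in a compact subset of $(0,1)$.

Under Condition 1(A) the right side is non-increasing, so the solution is unique. Under Condition 1(B), Section 5 of [1] assumes the slope conditions of its Theorem 2. For the unconstrained policy, these say that $1/H^s(\tau^s(\alpha))$ has derivative less than $1$ in absolute value. Two distinct solutions would then satisfy $|1/\alpha-1/\alpha'|<|\alpha-\alpha'|$, which is impossible in $(0,1)$.

**Fair equilibria exist.** Let $V(\alpha^a,\alpha^b,z)$ be the utility of the threshold pair with common $\mathcal C$-rate $z\in[0,1]$. This function is continuous. Its derivative in $z\in(0,1)$ is $\sum_sp_s(v^s_{\alpha^s}/P^s_{\alpha^s})(\theta^s)$, which is strictly decreasing in $z$ by the proof of Lemma 1. So $V$ has a unique maximizer $z^*(\alpha^a,\alpha^b)$, which is therefore continuous.

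By Lemma 3, $\sigma^s$ is a homeomorphism from $[-\infty,\infty]$ onto $[0,1]$. Put $A^s=H^s\circ(\sigma^s)^{-1}$. The continuous map $z\mapsto z^*(A^a(z),A^b(z))$ of $[0,1]$ has a fixed point $z$, and $(A^a(z),A^b(z))$ is a fair equilibrium.

**A monotonicity claim that we avoid.** The proof in [1] uses its Lemma 2, according to which each fair threshold is non-increasing in both qualification rates. This can fail for DP.

Take common feature distributions and $\alpha^b=\alpha$, with $\tau(\alpha)$ finite. At $\alpha^a=\alpha$, the fair threshold of $\mathcal G_a$ is $\tau(\alpha)$. At $\alpha^a=\alpha'>\alpha$, the optimal common rate tends to $\rho(\alpha)$ as $p_a\to0$, while $r(\alpha',\tau(\alpha))>\rho(\alpha)$. For small $p_a$, the threshold of $\mathcal G_a$ therefore rises above $\tau(\alpha)$. Our proof shows that Theorem 4 of [1] is unaffected.

## C Proofs

**The proof of Lemma 1.** Fix a group, drop its indices, and put $L=G_1/G_0$. Since $0<\lambda\le1$, the function

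$$w=\frac vP=u_+\alpha\,\frac{L}{\lambda L+1-\lambda}-u_-(1-\alpha)\,\frac1{\lambda L+1-\lambda}$$

is strictly increasing in $x$. A policy with $\mathcal C$-rate $0$ or $1$ is already a threshold policy. For any other policy $\pi$, let $\pi_\theta$ be the threshold policy with the same $\mathcal C$-rate. Then $\theta$ is finite, and

$$\int(\pi_\theta-\pi)\,v=\int(\pi_\theta-\pi)\,\big(w-w(\theta)\big)\,P .$$

The integrand on the right is non-negative, and the integral is positive unless $\pi=\pi_\theta$. So every optimal fair policy uses thresholds.

Now $v$ is negative below $\tau(\alpha)$ and positive above it. As a function of its $\mathcal C$-rate, the utility of a threshold policy therefore increases strictly up to $\rho(\alpha)$ and decreases strictly afterwards. If the common rate lay outside $[\rho^b(\alpha^b),\rho^a(\alpha^a)]$, moving it to the nearer endpoint would increase the utility from both groups. So it lies in this interval. Since $r^s$ is strictly decreasing in $\theta$, the two inequalities follow. ∎

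**The proof of Lemma 2.** The map $\tau^s\circ H^s$ is a continuous self-map of the compact interval $[-\infty,\infty]$. If $\theta'$ is a fixed point, then $H^s(\theta')$ is stationary under its own unconstrained optimal threshold $\theta'$. The groups evolve independently under UN, so Assumption 2 gives $\theta'=\hat\theta^s_{\mathtt{UN}}$.

If $\tau^s(H^s(\theta))\le\theta$, the intermediate value theorem gives a fixed point in $[-\infty,\theta]$. If $\tau^s(H^s(\theta))\ge\theta$, it gives one in $[\theta,\infty]$. ∎

**The proof of Lemma 3.** Drop the index $s$. For EqOpt, $\sigma=\bar F_1$ is strictly decreasing. For DP, the weights $1-H$ and $H$ are proportional to $1/e_0$ and $1/e_1$, so

$$\sigma=\frac{N}{N+M},\qquad N=\frac{\bar F_0}{e_0}+\frac{\bar F_1}{e_1},\qquad M=\frac{F_0}{e_0}+\frac{F_1}{e_1}.$$

By (2), each $e_y$ has the form $cF_y+c'\bar F_y$ with constants $c,c'>0$. For such constants, $z/(cz+c'(1-z))$ is strictly increasing on $[0,1]$. Hence, as $\theta$ grows, each $F_y/e_y$ strictly increases and, symmetrically, each $\bar F_y/e_y$ strictly decreases. So $M$ increases, $N$ decreases, and $\sigma$ is strictly decreasing. ∎

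**The proof of Theorem 1.** The statement is symmetric in the groups, so assume $\hat\alpha^a_{\mathcal C}\ge\hat\alpha^b_{\mathcal C}$. The groups share one non-decreasing function $\rho$, so Lemma 1 applies at the fair equilibrium, where $\hat\alpha^s_{\mathcal C}=H^s(\hat\theta^s_{\mathcal C})$. It gives $\tau^a(H^a(\hat\theta^a_{\mathcal C}))\le\hat\theta^a_{\mathcal C}$ and $\tau^b(H^b(\hat\theta^b_{\mathcal C}))\ge\hat\theta^b_{\mathcal C}$. By Lemma 2,

$$\hat\theta^a_{\mathtt{UN}}\le\hat\theta^a_{\mathcal C},\qquad\hat\theta^b_{\mathtt{UN}}\ge\hat\theta^b_{\mathcal C}. \tag{6}$$

By (3) and Lemma 3,

$$\rho(\hat\alpha^a_{\mathtt{UN}})=\sigma^a(\hat\theta^a_{\mathtt{UN}})\ge\sigma^a(\hat\theta^a_{\mathcal C})=\sigma^b(\hat\theta^b_{\mathcal C})\ge\sigma^b(\hat\theta^b_{\mathtt{UN}})=\rho(\hat\alpha^b_{\mathtt{UN}}).$$

If either inequality in (6) is strict, then so is this chain, and $\hat\alpha^a_{\mathtt{UN}}>\hat\alpha^b_{\mathtt{UN}}$. Otherwise the two equilibria coincide. In both cases $\hat\alpha^a_{\mathtt{UN}}\ge\hat\alpha^b_{\mathtt{UN}}$, which proves part 1.

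Finally, apply the monotone functions $H^a,H^b$ to (6):

$$\text{under (A),}\quad\hat\alpha^b_{\mathcal C}\le\hat\alpha^b_{\mathtt{UN}}\le\hat\alpha^a_{\mathtt{UN}}\le\hat\alpha^a_{\mathcal C};\qquad\text{under (B),}\quad\hat\alpha^b_{\mathtt{UN}}\le\hat\alpha^b_{\mathcal C}\le\hat\alpha^a_{\mathcal C}\le\hat\alpha^a_{\mathtt{UN}}.$$

These give parts 2 and 3. ∎

**The proof of Theorem 2.** By (2), each $H^s$ is strictly decreasing, with minimum $\alpha_0=T_{00}/(T_{00}+1-T_{10})$ at $\theta=\infty$. Condition 2 gives $\bar F^a_1=\bar F^b_1$ and $\bar F^a_0\ge\bar F^b_0$. Hence $H^a\ge H^b$ and $r^a\ge r^b$.

Inequality (4) says that $v^b_{\alpha_0}(\hat x)\ge0$. So $\tau^b(\alpha)\le\hat x$ for $\alpha\ge\alpha_0$, with strict inequality for $\alpha>\alpha_0$. Also $v^a_\alpha>v^b_\alpha$ on $(-\infty,\hat x)$. Therefore

$$\tau^a(\alpha)\le\tau^b(\alpha)\quad\text{and}\quad\rho^a(\alpha)\ge\rho^b(\alpha)\qquad\text{for }\alpha\ge\alpha_0. \tag{7}$$

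The first inequality is strict if $\alpha>\alpha_0$ and $\tau^b(\alpha)$ is finite.

First consider the unconstrained equilibrium. Since $\hat\theta^b_{\mathtt{UN}}$ is finite, $\hat\alpha^b_{\mathtt{UN}}>\alpha_0$, and so

$$\tau^a(H^a(\hat\theta^b_{\mathtt{UN}}))\le\tau^a(\hat\alpha^b_{\mathtt{UN}})<\tau^b(\hat\alpha^b_{\mathtt{UN}})=\hat\theta^b_{\mathtt{UN}}.$$

Thus $\hat\theta^b_{\mathtt{UN}}$ is not a fixed point of $\tau^a\circ H^a$, and Lemma 2 gives $\hat\theta^a_{\mathtt{UN}}<\hat\theta^b_{\mathtt{UN}}$. From $H^a\ge H^b$, $r^a\ge r^b$ and monotonicity, we obtain

$$\hat\alpha^a_{\mathtt{UN}}>\hat\alpha^b_{\mathtt{UN}},\qquad\sigma^a(\hat\theta^a_{\mathtt{UN}})>\sigma^b(\hat\theta^b_{\mathtt{UN}}). \tag{8}$$

Now take a fair equilibrium with $\hat\alpha^a_{\mathcal C}\ge\hat\alpha^b_{\mathcal C}$. Both rates are at least $\alpha_0$, so (7) gives $\rho^a(\hat\alpha^a_{\mathcal C})\ge\rho^b(\hat\alpha^b_{\mathcal C})$. Lemmas 1 and 2 then yield (6) as before. By (3) and (8), at least one inequality in (6) is strict. Applying the strictly decreasing functions $H^s$ gives (5). This proves the claim for DP.

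Under EqOpt, $G^a_1=G^b_1$ forces $\hat\theta^a_{\mathcal C}=\hat\theta^b_{\mathcal C}$. Since $H^a\ge H^b$, every equilibrium has $\hat\alpha^a_{\mathcal C}\ge\hat\alpha^b_{\mathcal C}$, and so (5) holds. ∎
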